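# Optimal Recovery from a Single Run of Regularized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopless Local Gradient Descent solves a regularized federated learning problem by tossing a coin at each iteration to choose between a local step and an averaging step. With step sizes of order $k^{-\theta}$, $0<\theta<1$, its mean squared error after $K$ iterations is $O(K^{-\theta})$. We ask how accurately the solution can be recovered from such a run when the iteration is left unchanged. For losses with $r$ Lipschitz derivatives, we construct a linear combination of the iterates with mean squared error $O(K^{-r\theta})$. Its weights are computed from the coins, without access to the losses, and it needs no extra gradients or communication. The same run gives the $j$-th derivative of the solution with respect to the regularization parameter at the rate $K^{-(r-j)\theta}$, up to a logarithmic factor. These bounds hold under a Polyak-Łojasiewicz condition with a unique minimizer. We prove that no estimator improves the exponents uniformly in the dimension, even for strongly convex losses. We also show that weights which ignore the coins cannot beat $1/K$.

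## 1 Introduction

Federated learning trains models on data that remain on $n$ local machines. When the data are heterogeneous, it is natural to let each machine keep its own model and to penalize disagreement. Hanzely and Richtárik [1] proposed the problem

$$
\min_{x\in\mathbb R^{nd}}\ \{F_\lambda(x):=f(x)+\lambda\psi(x)\},\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x_i),\quad \psi(x)=\frac1{2n}\sum_{i=1}^n\|x_i-\bar x\|^2. \tag{1}
$$

Here $f_i:\mathbb R^d\to\mathbb R$ is the loss of machine $i$, and $\bar x$ is the average of the local models. We denote the minimizer by $x(\lambda)$ and call $\lambda\mapsto x(\lambda)$ the *regularization path*.

Their algorithm, L2GD, draws independent coins $\xi_k\in\{0,1\}$ with $\Pr(\xi_k=1)=p$ and sets

$$
x^{k+1}=x^k-\alpha_k\begin{cases}\nabla f(x^k)/(1-p),&\xi_k=0,\\ \lambda\nabla\psi(x^k)/p,&\xi_k=1.\end{cases}\tag{2}
$$

A run of length $K$ uses about $p(1-p)K$ communication rounds. With a fixed step size it reaches only a neighborhood of $x(\lambda)$. Liu and Zhou [2] removed this error floor by letting the step size decay, and named the method L2GDV. For $\alpha_k=\alpha_1k^{-\theta}$ with $0<\theta<1$, they proved

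$$
\mathbb E\|x^K-x(\lambda)\|^2=O(K^{-\theta})\tag{3}
$$

for smooth strongly convex losses. They obtained the same rate for the objective under a Polyak-Łojasiewicz (PL) condition.

One way to improve on (3) is to change the iteration. Control variates or proximal steps give linear convergence [1, 3], but L2GDV was proposed in order to keep the plain update (2).

The other way is to keep the run and process its output. Polyak–Ruppert averaging [4] attains the rate $1/K$ for sufficiently smooth losses when $\theta>1/2$. Richardson–Romberg extrapolation [5, 6] reduces the bias of such averages but leaves a variance of order $1/K$. This order is optimal for general stochastic gradient oracles [7]. We know of no processing of a run of (2) that has been shown to beat it.

This leads to the question studied here: **how accurately does one run of L2GDV determine $x(\lambda)$?**

The answer rests on the form of the noise. Put $\eta_k=(\xi_k-p)/(p(1-p))$. Then (2) reads

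$$
x^{k+1}=x^k-\alpha_k\big[(1-p\eta_k)\nabla f(x^k)+(1+(1-p)\eta_k)\lambda\nabla\psi(x^k)\big].\tag{4}
$$

Suppose that $\eta_k$ were frozen at the value

$$
t(\nu):=\frac{\nu-\lambda}{p\nu+(1-p)\lambda}.\tag{5}
$$

Then (4) would be gradient descent on a positive multiple of $F_\nu$. The coin is therefore a known random perturbation of the regularization parameter, and the run records how the model responds to it. We fit this response by linear regression and evaluate the fit at a constant input. Our contributions are as follows.

- In a non-convex situation, with $r$ Lipschitz derivatives, we recover $x(\lambda)$ with mean squared error $O(K^{-r\theta})$. The constant does not depend on the dimension, and the rate is faster than $1/K$ whenever $r\theta>1$.
- From the same run we recover the derivative $x^{(j)}(\lambda)$, for $j<r$, with mean squared error $O(K^{-(r-j)\theta}\log^jK)$. No Hessians are evaluated.
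- In a convex situation, we show that these exponents are optimal among all estimators. The case $r=1$ shows that, under the assumptions of [2], no processing of the run improves the exponent in (3).
- We show that affine combinations with deterministic weights have worst-case error at least $c/K$, even for quadratic losses.

Several ingredients come from other settings. Regression on a growing set of control variates beats the Monte Carlo rate for integration [8, 9], and known innovations have been used to reduce variance for Markov chains [10]. In those works the target is a mean, whereas here the mean of the iterates is biased. We use a perturbation expansion in the spirit of [11] and a filter approximation of Volterra series as in [12]. We also use differentiation in the law of the noise [13] and the small-ball method for dependent regression [14]. The lower bound uses local perturbations of the kind familiar from nonparametric estimation [15].

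## 2 Methodology

### 2.1 Problem statement

Fix $n\ge2$, $\lambda>0$, $p,\theta\in(0,1)$, an integer $r\ge1$, and constants $0<\mu<L$ and $M,R>0$. We use the step sizes of [2]:

$$
\alpha_k=\alpha_1k^{-\theta},\qquad 0<\alpha_1\le\frac1{2\mathcal L},\qquad \mathcal L=\frac1n\max\Big\{\frac{(1+2p)L}{1-p},\frac{(3-2p)\lambda}{p}\Big\}.
$$

Write $h_k=\alpha_k/n$, $\Lambda=L+\lambda$ and $Qx=(x_i-\bar x)_{i=1}^n$. Then $Lh_k\le(1-p)/2$ and $\Lambda h_k\le1/2$. The starting point $x^1$ is deterministic.

The *record* of a run of length $K$ consists of the coins, the iterates $x^1,\dots,x^K$, and the values and derivatives up to order $r$ of each $f_i$ at $x_i^1,\dots,x_i^K$. An *estimator* is any measurable function of the record. Our estimator uses only the coins and the iterates.

### 2.2 Algorithm: regression on the coins

For a sequence $u=(u_k)_{k\ge1}$, define its moving average $\mathcal Au$ by

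$$
(\mathcal Au)_1=0,\qquad (\mathcal Au)_{k+1}=(1-\Lambda h_k)(\mathcal Au)_k+\Lambda h_ku_k.
$$

Let $J=\lceil r(\Lambda/\mu)\log K\rceil$. We define scalar sequences called *features*. The only feature of degree $0$ is the constant $1$. For $1\le m\le r-1$, the features of degree $m$ are the expressions

$$
\mathcal A^s[\eta^\iota y_1\cdots y_l],\qquad 1\le s\le J,\tag{6}
$$

where products are termwise and:

- either $\iota=1$ and $l\ge0$, or $\iota=0$ and $l\ge2$;
- $y_1,\dots,y_l$ are features of positive degrees, and these degrees sum to $m-\iota$.

Different expressions count as different features. By induction, a feature of degree $m\geq 1$ contains at most $2m-1$ operators $\mathcal A^s$. The number of features is thus $N=O(\log^{2r}K)$. The $k$-th term of a feature of degree $m$ is a polynomial of degree at most $m$ in $\eta_1,\dots,\eta_{k-1}$, bounded by $\min(p,1-p)^{-m}$.

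Let $Y_k\in\mathbb R^N$ list the features at time $k$. Let $\ell_m\in\{0,1\}^N$ be the indicator vector of the features of degree $m$.

**Algorithm 1.**

1. Draw the coins and compute $Y_k$ for $k\in\mathcal I:=\{k:K/2<k\le K\}$.
2. For $0\le m<r$ and $k\in\mathcal I$, compute
$$
\Sigma=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}Y_kY_k^T+K^{-r}I,\qquad w_{m,k}=\frac1{|\mathcal I|}\ell_m^T\Sigma^{-1}Y_k.
$$
3. Run (2) with these coins, and accumulate $\widehat X_m=\sum_{k\in\mathcal I}w_{m,k}(x^k-x^1)$.
4. Output the curve $\hat x(\nu)=x^1+\sum_{m=0}^{r-1}t(\nu)^m\widehat X_m$.

Steps 1 and 2 cost $O(K\log^{O(r)}K)$ scalar operations, independently of $n$ and $d$. Each machine can perform them from a shared seed. Step 3 needs one local accumulator for each coefficient that is wanted.

## 3 Theoretical Results

The upper bound is proved in Appendix A and the lower bounds in Appendix B.

### 3.1 Recovery rates in a non-convex situation

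**Assumption 1.**

(a) Each $f_i$ is of class $C^r$, and $\nabla f_i$ is $L$-Lipschitz. For $2\le l\le r$, the derivative $\nabla^lf_i$ is $M$-Lipschitz in operator norm.

(b) $F_\lambda$ has a unique minimizer $x(\lambda)$ and satisfies the PL condition
$$
\tfrac12\|\nabla F_\lambda(x)\|^2\ge\tfrac\mu n\big(F_\lambda(x)-F_\lambda(x(\lambda))\big)\qquad\text{for all }x.
$$

(c) $\|x^1-x(\lambda)\|\le R$ and $\|Qx(\lambda)\|\le R$.

For $r\ge2$, the minimizer $x(\nu)$ is then unique and of class $C^{r-1}$ for $\nu$ near $\lambda$. We verify this in Appendix A.

**Theorem 1.** *Under Assumption 1, for $K\ge2$ and $0\le j<r$, Algorithm 1 satisfies*

$$
\mathbb E\|\hat x^{(j)}(\lambda)-x^{(j)}(\lambda)\|^2\le C\,K^{-(r-j)\theta}(\log K)^j.
$$

*The constant $C$ depends only on $r,\theta,p,\lambda,\mu,L,M,R$ and $h_1$.*

Since $F_\lambda$ is $(\Lambda/n)$-smooth, the case $j=0$ also gives
$$
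\mathbb E\big[F_\lambda(\hat x(\lambda))-F_\lambda(x(\lambda))\big]=O(K^{-r\theta}).
$$

The proof uses the decay of the step size twice. It makes the fluctuations small, and it lets the regression distinguish the constant $x(\lambda)$ from bias terms such as $k^{-\theta}$.

### 3.2 Optimality in a convex situation

**Assumption 2.** Parts (a) and (c) of Assumption 1 hold, and each $f_i$ is $\mu$-strongly convex.

Assumption 2 implies Assumption 1, because $F_\lambda$ is then $(\mu/n)$-strongly convex.

**Theorem 2.** *Let $0\le j<r$, $0<\varepsilon<\theta/2$ and $d>1+1/\varepsilon$. There is $c>0$ such that, for every $K\ge2$ and every estimator $\widehat Z$, some problem in dimension $d$ satisfying Assumption 2 has*

$$
\mathbb E\|\widehat Z-x^{(j)}(\lambda)\|^2\ge c\,K^{-(r-j)(\theta+2\varepsilon)}.
$$

Letting $\varepsilon\to0$ and using Theorem 1 gives the exact exponent.

**Corollary 1.** *Let $\mathcal R_{r,j}(K)$ be the minimax mean squared error for estimating $x^{(j)}(\lambda)$ from the record, over problems of all dimensions that satisfy Assumption 1. Then*

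$$
\mathcal R_{r,j}(K)=K^{-(r-j)\theta+o(1)},\qquad 0\le j<r.
$$

*The same holds under Assumption 2.*

The next result shows that the weights must depend on the run in order to beat $1/K$. It covers uniform, tail and polynomially weighted averages, as well as Richardson-type combinations of the iterates.

**Theorem 3.** *There is $c>0$ with the following property. For every $K\ge2$ and all deterministic real weights with $\sum_{k=1}^Kw_k=1$, some quadratic problem with $d=1$ satisfying Assumption 2 has*

$$
\mathbb E\Big\|\sum_{k=1}^Kw_kx^k-x(\lambda)\Big\|^2\ge\frac cK.
$$

## 4 Examples

**Lipschitz Hessians.** For $r=2$, the features are $1,\mathcal A\eta,\dots,\mathcal A^J\eta$. The intercept of the regression estimates $x(\lambda)-x^1$ with mean squared error $O(K^{-2\theta})$, which beats averaging for every $\theta>1/2$. The sum of the other coefficients estimates $\lambda x'(\lambda)$. This is the quantity needed to differentiate a validation loss in $\log\lambda$.

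**Logistic regression.** Multinomial logistic regression with a ridge term is strongly convex, and its derivatives of each order at least two are bounded. Theorem 1 therefore applies for every $r$. For any $\theta\in(0,1)$, one run determines $x(\lambda)$ faster than any prescribed power of $K$. For the value $\theta=0.3$ used in the experiments of [2], the bound (3) is $K^{-0.3}$. Theorem 1 gives $K^{-1.2}$ with $r=4$ and $K^{-3}$ with $r=10$.

These are statements about rates. The constants in our proof grow quickly with $r$ and $\Lambda/\mu$, and we have not run numerical experiments.

## 5 Conclusion

We have determined the exponent at which one run of L2GDV identifies the solution of (1) and the derivatives of the regularization path. Each additional derivative of the losses gains a factor $K^{-\theta}$ in mean squared error, and each derivative of the path costs the same factor. A linear combination of the iterates, with weights computed from the coins, attains this exponent. Our results do not cover PL objectives with non-isolated minimizers or the endpoint $\theta=1$. They also leave open the factor $K^{o(1)}$ in Corollary 1.

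## Appendix A. Proof of Results in the Non-convex Situation

In this appendix, $c$ and $C$ denote positive constants that depend only on the parameters listed in Theorem 1 and on the order of any moment being taken. The threshold in "for large $K$" has the same dependence.

Put $x^*=x(\lambda)$, $e^k=x^k-x^*$, and
$$
U(x)=n\nabla f(x)+\lambda Qx,\qquad V(x)=(1-p)\lambda Qx-pn\nabla f(x).
$$
Then (4) becomes

$$
e^{k+1}=e^k-h_k\big[U(x^k)+\eta_kV(x^k)\big],\qquad U(x^*)=0,\quad V(x^*)=\lambda Qx^*.\tag{7}
$$

The derivatives of $n\nabla f$ are block diagonal. Hence the derivatives of $U$ and $V$ of orders $0,\dots,r-1$ are Lipschitz, with constants independent of $n$ and $d$.

Let $\Delta=n(F_\lambda-F_\lambda(x^*))$, so that $\nabla\Delta=U$. The PL condition implies quadratic growth [16]. Together with smoothness, this gives

$$
\tfrac\mu2\|x-x^*\|^2\le\Delta(x),\qquad 2\mu\Delta\le\|U\|^2\le2\Lambda\Delta.\tag{8}
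$$

For $r\ge2$, it follows that $H:=DU(x^*)$ satisfies $\mu I\preceq H\preceq\Lambda I$. Also, with $e=x-x^*$,
$$
n\big(F_\nu(x)-F_\nu(x^*)\big)\ge\tfrac\mu2\|e\|^2-|\nu-\lambda|\big(R\|e\|+\tfrac12\|e\|^2\big).
$$
So for $\nu$ near $\lambda$, minimizers of $F_\nu$ exist and lie within $O(|\nu-\lambda|)$ of $x^*$. The implicit function theorem shows that they form a single $C^{r-1}$ curve.

We shall repeatedly use the following fact, for $\gamma\ge0$ and nonnegative $u_k$:

$$
u_{k+1}\le(1-\mu h_k)u_k+Ch_k^{1+\gamma}\ \text{ for large }k\quad\Longrightarrow\quad u_k=O(h_k^\gamma).\tag{9}
$$

It follows by induction, because $\theta<1$ gives $h_{k+1}^\gamma\ge(1-\gamma\theta/k)h_k^\gamma\ge(1-\mu h_k/2)h_k^\gamma$ for large $k$.

### A.1 General analysis

For a random sequence $u$, write $u=O_*(h^\gamma)$ if $u_k$ depends only on $\xi_1,\dots,\xi_{k-1}$ and $\|u_k\|_{L^q}\le C_qh_k^\gamma$ for all $k$ and all $q<\infty$. By Hölder's inequality, exponents add under products.

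**Lemma 1.** *Under Assumption 1, $e=O_*(h^{1/2})$.*

*Proof.* Abbreviate $h=h_k$, $\Delta=\Delta(x^k)$ and $P=\Delta+h$. Let $\delta=\Delta(x^{k+1})-\Delta$. By (8), $\|V(x^k)\|\le C(1+\sqrt\Delta)$, so smoothness gives
$$
\delta=-h\langle U,U+\eta_kV\rangle+O\big(h^2(1+\Delta)\big).
$$
Writing $\mathbb E_k$ for the expectation over $\xi_k$, we obtain
$$
\mathbb E_k\delta\le-2\mu h\Delta+Ch^2(1+\Delta),\qquad|\delta|\le CP,\qquad\delta^2\le Ch^2(P^2+P).
$$
For an integer $q\ge1$, the binomial formula now yields
$$
\mathbb E_k(\Delta+\delta)^q\le(1-2q\mu h)\Delta^q+Ch^2(P^q+P^{q-1}).
$$
By Young's inequality, the right side is at most $(1-\mu h)\Delta^q+Ch^{q+1}$ for large $k$. The earlier values of $\Delta$ are bounded, since $|\delta|\le CP$ and $\Delta(x^1)\le\Lambda R^2/2$. Apply (9) and then (8). ∎

### A.2 Expanding the iterates in the features

Put $X_0=x^*-x^1$. For $1\le m<r$, let $X_m$ be the $m$-th Taylor coefficient of $x(\nu)$ as a function of $t=t(\nu)$, at $t=0$.

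**Lemma 2.** *There are deterministic vectors $c_y\in\mathbb R^{nd}$, one for each feature $y$, such that $\sum_y\|c_y\|\le C$ and*

$$
\Big\|x^k-x^1-\sum_yc_y\,y(k)\Big\|_{L^4}\le CK^{-r\theta/2}\quad(k\in\mathcal I),\qquad
\Big\|\sum_{\deg y=m}c_y-X_m\Big\|\le CK^{-r}\quad(0\le m<r).
$$

*Proof.* Give the constant feature the coefficient $X_0$. For $r=1$ the claim is then Lemma 1, so assume $r\ge2$.

*Step 1: a perturbation expansion.* Define $\mathcal S$ by
$$
(\mathcal Su)_1=0,\qquad(\mathcal Su)_{k+1}=(I-h_kH)(\mathcal Su)_k+h_ku_k.
$$
We claim that

$$
u=O_*(h^\gamma)\quad\Longrightarrow\quad\mathcal Su=O_*(h^\gamma),\qquad\mathcal S[\eta u]=O_*(h^{\gamma+1/2}).\tag{10}
$$

The first conclusion follows from Minkowski's inequality and (9). For the second, recall that martingale differences $d_i$ in a Hilbert space satisfy $\|\sum d_i\|_{L^q}^2\le C_q\sum\|d_i\|_{L^q}^2$ for $q\ge2$, with $C_q$ depending only on $q$ [17]. Thus
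$$
\|(\mathcal S[\eta u])_k\|_{L^q}^2\le C\sum_{i<k}h_i^{2+2\gamma}\prod_{i<s<k}(1-\mu h_s),
$$
which is $O(h_k^{1+2\gamma})$ by (9).

Let $U_l=D^lU(x^*)/l!$ and $V_l=D^lV(x^*)/l!$. For $1\le m<r$, define
$$
\Phi_m(\eta;z)=\eta\sum_{l\ge0}\ \sum_{m_1+\dots+m_l=m-1}V_l[z_{m_1},\dots,z_{m_l}]+\sum_{l\ge2}\ \sum_{m_1+\dots+m_l=m}U_l[z_{m_1},\dots,z_{m_l}],
$$
where all $m_i\ge1$. This involves only $z_1,\dots,z_{m-1}$, and $\Phi_1=\eta V(x^*)$. Define sequences $z_m$ recursively by

$$
z_m=-\mathcal S\,\Phi_m(\eta;z).\tag{11}
$$

By (10) and induction, $z_m=O_*(h^{m/2})$.

We show by induction that

$$
\varrho_m:=e-\sum_{i<m}z_i=O_*(h^{m/2}),\qquad1\le m\le r.\tag{12}
$$

The case $m=1$ is Lemma 1. Suppose that (12) holds for some $m<r$. Expand $V$ at $x^*$ to order $m-1$ and $U$ to order $m$. The remainders are $O(\|e\|^m)$ and $O(\|e\|^{m+1})$. Substitute $e=z_1+\dots+z_{m-1}+\varrho_m$. Every Taylor term of $U-He$ has at least two factors, so
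$$
\eta V(x)+U(x)-He=\sum_{i\le m}\Phi_i(\eta;z)+\eta\,O_*(h^{m/2})+O_*(h^{(m+1)/2}).
$$
By (7),
$$
e^k=\prod_{i<k}(I-h_iH)\,e^1-\big(\mathcal S[\eta V(x)+U(x)-He]\big)_k.
$$
The first term is $O(h_k^\gamma)$ for every $\gamma$, by (9). Now (10) gives (12) for $m+1$.

*Step 2: removing the Hessian from the filter.* Let $T=I-H/\Lambda$. Then $\|T\|\le1-\mu/\Lambda$, and so $\|T^J\|\le K^{-r}$. The recursion defining $\mathcal S$ can be written as $\mathcal Su=\mathcal A[T\mathcal Su+u/\Lambda]$. Iterating this identity gives
$$
\mathcal S=\widetilde{\mathcal S}+T^J\mathcal A^J\mathcal S,\qquad\widetilde{\mathcal S}:=\frac1\Lambda\sum_{s=1}^JT^{s-1}\mathcal A^s.
$$
In the supremum norm on sequences, $\mathcal A$ has norm at most $1$, while $\mathcal S$ and $\widetilde{\mathcal S}$ have norm at most $1/\mu$.

Define $\tilde z_m$ by (11) with $\widetilde{\mathcal S}$ in place of $\mathcal S$. By induction on $m$, for every outcome of the coins, both $z_m$ and $\tilde z_m$ are bounded by $C$ and differ by at most $CK^{-r}$.

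Multilinearity gives $\tilde z_m=\sum_{\deg y=m}c_y\,y$, where the coefficient of the feature (6) is
$$
c_y=-\frac1\Lambda T^{s-1}\begin{cases}V_l[c_{y_1},\dots,c_{y_l}],&\iota=1,\\U_l[c_{y_1},\dots,c_{y_l}],&\iota=0.\end{cases}
$$
Since $\Lambda^{-1}\sum_s\|T\|^{s-1}\le1/\mu$, induction gives $\sum_y\|c_y\|\le C$. Together with (12) for $m=r$, this proves the first estimate.

*Step 3: the path.* By (4) and (5), the path satisfies $U(x(\nu))+t(\nu)V(x(\nu))=0$. Comparing Taylor coefficients in $t$ gives $X_m=-H^{-1}\Phi_m(1;X)$ for $1\le m<r$.

On the other hand, $\Lambda^{-1}\sum_{s=1}^JT^{s-1}=H^{-1}(I-T^J)$. The sums $\widetilde X_m=\sum_{\deg y=m}c_y$ therefore satisfy
$$
\widetilde X_m=-H^{-1}(I-T^J)\,\Phi_m(1;\widetilde X).
$$
The second estimate follows by induction on $m$. ∎

### A.3 The features under a biased coin

The remaining two lemmas concern only the coins. Given $k$, a block length $B$ and $t\in[0,1]$, we define an expectation $\mathbb E_k^t$ as follows. The coins before $\xi_{k-B}$ are held fixed. The coins $\xi_{k-B},\dots,\xi_{k-1}$ are independent and equal $1$ with probability $p+p(1-p)t$. We keep the definition of $\eta_i$, so that $\mathbb E_k^t\eta_i=t$ within the block.

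**Lemma 3.** *There are a finite set $\Gamma\subset(0,\infty)$, independent of $K$, and an integer $1\le B\le CK^\theta\log K$ with the following property for large $K$. For each $t\in[0,1]$ there are deterministic vectors $a_\gamma(t)\in\mathbb R^N$ such that*

$$
\Big\|\mathbb E_k^tY_k-\sum_{m=0}^{r-1}t^m\ell_m-\sum_{\gamma\in\Gamma}a_\gamma(t)k^{-\gamma}\Big\|\le K^{-r}
$$

*for all $k\in\mathcal I$ and all values of the earlier coins.*

*Proof.* Set
$$
\omega_0=\frac{2r^2\Lambda}\mu,\qquad\omega=\omega_0+r+1,\qquad B'=\Big\lceil\frac{2\omega\log K}{\Lambda h_K}\Big\rceil,\qquad B=2rB'.
$$
For large $K$ we have $k-B\ge K/4$. Let $\Gamma$ consist of the numbers in $(0,\omega)$ of the form $a\theta+b(1-\theta)$, with integers $a,b\ge0$. Let $\mathcal V$ be the complex span of the sequences $1$ and $i^{-\gamma}$, $\gamma\in\Gamma$.

*Step 1: generating functions.* For complex $|\zeta|\le1/2$, put $\mathcal A_\zeta=\sum_{s\ge1}\zeta^{s-1}\mathcal A^s$. This operator has norm at most $2$, and
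$$
(\mathcal A_\zeta u)_{i+1}=\big(1-(1-\zeta)\Lambda h_i\big)(\mathcal A_\zeta u)_i+\Lambda h_iu_i,\qquad|1-(1-\zeta)\Lambda h_i|\le1-\tfrac12\Lambda h_i.
$$

View a nonconstant feature as a rooted tree. It has one vertex $v$ for each operator $\mathcal A^{s_v}$ in (6), and this vertex carries the exponent $\iota_v$ of $\eta$. The tree has at most $2r$ vertices, and its degree is $\sum_v\iota_v$. Replace each $\mathcal A^{s_v}$ by $\mathcal A_{\zeta_v}$. The original feature is the coefficient of $\prod_v\zeta_v^{s_v-1}$ in the resulting expression.

Consider a forest $\mathfrak f$ obtained from this tree by repeatedly deleting roots. For $k-B\le i\le k$, let $E_{\mathfrak f}(i)$ be the expectation under $\mathbb E_k^t$ of the product of its trees at time $i$. Then $|E_{\mathfrak f}(i)|\le C$, and $E_\emptyset=1$.

*Step 2: an expansion for each forest.* We claim that there is $g_{\mathfrak f}\in\mathcal V$ such that

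$$
|E_{\mathfrak f}(i)-g_{\mathfrak f}(i)|\le CK^{-\omega}\qquad\text{for }k-B+|\mathfrak f|B'\le i\le k,\tag{13}
$$

where $|\mathfrak f|$ is the number of vertices. We also claim that the coefficients of $g_{\mathfrak f}$ are bounded by $C$, continuous in the $\zeta_v$, and independent of $k$ and the earlier coins, and that its constant term is
$$
\kappa_{\mathfrak f}=\prod_{v\in\mathfrak f}\frac{t^{\iota_v}}{1-\zeta_v}.
$$

We argue by induction on $|\mathfrak f|$. For a set $S$ of roots, let $\pi_S(h)$ be the product of $1-(1-\zeta_v)\Lambda h$ over the roots outside $S$. Since $\eta_i$ is independent of all trees at time $i$,
$$
E_{\mathfrak f}(i+1)=\pi_\emptyset(h_i)E_{\mathfrak f}(i)+\sum_{S\ne\emptyset}(\Lambda h_i)^{|S|}\,\mathbb E_k^t\big[\eta_i^{\sum_{v\in S}\iota_v}\big]\,\pi_S(h_i)\,E_{\mathfrak f\setminus S}(i).
$$
For $i\ge k-B+(|\mathfrak f|-1)B'$, the induction hypothesis shows that the sum equals $\Lambda h_i\big(u(i)+O(K^{-\omega})\big)$ for some $u\in\mathcal V$ with bounded coefficients. Only singletons $S$ contribute to the constant term of $u$. That term is therefore $\sigma\kappa_{\mathfrak f}$, where $\sigma=\sum_{v\text{ root}}(1-\zeta_v)$. Note that $\operatorname{Re}\sigma\ge1/2$.

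Define
$$
(\mathcal Dg)(i)=\frac{g(i+1)-\pi_\emptyset(h_i)g(i)}{\Lambda h_i}.
$$
Up to an error $O(i^{-\omega})$, this operator maps $i^{-\gamma}$ to $\sigma i^{-\gamma}$ plus a finite combination of the powers
$$
i^{-\gamma-l\theta}\quad(l\ge1),\qquad i^{-\gamma-(1-\theta)-l}\quad(l\ge0).
$$
Each of these exponents either lies in $\Gamma$ or is at least $\omega$. Thus, modulo $O(i^{-\omega})$, the operator $\mathcal D$ is triangular on $\mathcal V$ with diagonal $\sigma$. We can therefore solve $\mathcal Dg_{\mathfrak f}=u+O(i^{-\omega})$ in $\mathcal V$. The coefficients of the solution have all the stated properties.

The error $\delta_i=|E_{\mathfrak f}(i)-g_{\mathfrak f}(i)|$ is bounded by $C$. For $k-B+(|\mathfrak f|-1)B'\le i<k$, it satisfies
$$
\delta_{i+1}\le(1-\tfrac12\Lambda h_i)\delta_i+Ch_iK^{-\omega}.
$$
Over $B'$ steps the initial error is multiplied by at most $\exp(-\Lambda h_KB'/2)\le K^{-\omega}$. This proves (13).

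*Step 3: extracting coefficients.* Apply (13) to the whole tree at $i=k$, and use Cauchy's formula on the circles $|\zeta_v|=1/2$. The error is multiplied by at most $2^{2rJ}\le4^rK^{\omega_0}$. Every Taylor coefficient of $\prod_v(1-\zeta_v)^{-1}$ equals $1$, so the constant term for a feature of degree $m$ is $t^m$. Taking real parts and collecting the $N$ features gives a total error of at most $C\sqrt N\,K^{-r-1}\le K^{-r}$. ∎

### A.4 Bounding the weights

**Lemma 4.** *For large $K$, with probability at least $1-\exp(-K^{(1-\theta)/2})$,*
$$
\ell_m^T\Sigma^{-1}\ell_m\le CB^m\qquad\text{for all }0\le m<r.
$$

*Proof.* Write $\|b\|_\Sigma^2=b^T\Sigma b$. It suffices to show that

$$
|b^T\ell_m|\le CB^{m/2}\|b\|_\Sigma\qquad\text{for all unit vectors }b\in\mathbb R^N.\tag{14}
$$

Fix $m$ and $b$, and put $\beta=|b^T\ell_m|$. Since $\|b\|_\Sigma\ge K^{-r/2}$, we may assume that $\beta>K^{-r/2}$.

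*Step 1: a conditional second moment.* Fix $k\in\mathcal I$ and the coins before $\xi_{k-B}$. Each $\eta_i$ takes only two values, so there is a multilinear expansion
$$
Z_k:=b^TY_k=\sum_{S\subset\{k-B,\dots,k-1\},\ |S|<r}z_S\prod_{i\in S}\eta_i.
$$
Hence $\mathbb E_k^tZ_k=\sum_Sz_St^{|S|}$ is a polynomial in $t$ of degree less than $r$. Its coefficient of $t^m$ is a fixed linear combination of its values at $r$ fixed points of $[0,1]$. Lemma 3 therefore gives
$$
\Big|\sum_{|S|=m}z_S-\varphi(k/K)\Big|\le CK^{-r},\qquad\varphi(s)=b^T\ell_m+\sum_{\gamma\in\Gamma}\varphi_\gamma s^{-\gamma},
$$
where the numbers $\varphi_\gamma$ depend neither on $k$ nor on the coins.

The functions $1$ and $s^{-\gamma}$, $\gamma\in\Gamma$, are linearly independent on $[1/2,1]$ and do not depend on $K$. By equivalence of norms on their span,
$$
\max|\varphi|\ge c\beta,\qquad\max|\varphi'|\le C\max|\varphi|.
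$$
So $|\varphi|\ge c\beta$ on a subinterval of length $c$. Since $\beta>K^{-r/2}$, there is a deterministic set $\mathcal I_b\subset\mathcal I$ of at least $cK$ consecutive integers on which $|\sum_{|S|=m}z_S|\ge c\beta$.

The case $t=0$ is the true law of the coins. Under it the monomials are orthogonal, and $\mathbb E\eta_i^2\ge1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_k^0Z_k^2\ge\sum_{|S|=m}z_S^2\ge c\beta^2B^{-m},\qquad k\in\mathcal I_b.
$$

*Step 2: many large values.* A polynomial $Z$ of degree less than $r$ in independent Bernoulli($p$) variables satisfies $\mathbb EZ^4\le C_{p,r}(\mathbb EZ^2)^2$, by hypercontractivity [18, Chapter 10]. The Paley–Zygmund inequality then gives constants $c,c_0>0$ such that
$$
\Pr\big(Z_k^2\ge c\beta^2B^{-m}\mid\xi_1,\dots,\xi_{k-B-1}\big)\ge c_0,\qquad k\in\mathcal I_b.
$$
This event depends only on $\xi_1,\dots,\xi_{k-1}$. Split $\mathcal I_b$ into its $B$ residue classes modulo $B$, and apply the Azuma–Hoeffding inequality in each class. Outside a set of probability $B\exp(-cK/B)$, at least a fraction $c_0/2$ of the events occur. In that case $\|b\|_\Sigma^2\ge c\beta^2B^{-m}$, which is (14) for this $b$.

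*Step 3: a net.* The unit sphere has a $K^{-r}$-net with at most $(3K^r)^N=\exp(O(\log^{2r+1}K))$ points. Since $K/B\ge cK^{1-\theta}/\log K$, a union bound gives (14) on the net, for all $m$, with the stated probability.

Replacing a unit vector $b$ by its nearest net point changes $b^T\ell_m$ and $\|b\|_\Sigma$ by at most $C\sqrt N\,K^{-r}$. For large $K$ this is less than $K^{-r/2}\le\|b\|_\Sigma$. So (14) holds on the whole sphere, with a larger constant. ∎

### A.5 Deriving the recovery rates

*Proof of Theorem 1.* For a matrix $\mathbf a\in\mathbb R^{N\times nd}$, consider the ridge objective
$$
\mathcal E(\mathbf a)=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\|x^k-x^1-\mathbf a^TY_k\|^2+K^{-r}\|\mathbf a\|_F^2.
$$
Its minimizer $\hat{\mathbf c}$ satisfies $\hat{\mathbf c}^T\ell_m=\widehat X_m$. Let $\mathbf c$ be the matrix whose rows are the vectors of Lemma 2. That lemma gives $\|\mathcal E(\mathbf c)\|_{L^2}\le CK^{-r\theta}$.

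Since $\mathcal E$ is a nonnegative quadratic function,
$$
\operatorname{tr}\big[(\hat{\mathbf c}-\mathbf c)^T\Sigma(\hat{\mathbf c}-\mathbf c)\big]=\mathcal E(\mathbf c)-\mathcal E(\hat{\mathbf c})\le\mathcal E(\mathbf c).
$$
By the Cauchy–Schwarz inequality,
$$
\|\widehat X_m-\mathbf c^T\ell_m\|^2\le(\ell_m^T\Sigma^{-1}\ell_m)\,\mathcal E(\mathbf c).
$$
The first factor is always at most $NK^r$. By Lemma 4, its $L^2$ norm is therefore at most $C(K^\theta\log K)^m$. After enlarging $C$, this holds for all $K\ge2$. With the second estimate of Lemma 2, we obtain
$$
\mathbb E\|\widehat X_m-X_m\|^2\le CK^{-(r-m)\theta}(\log K)^m.
$$
Finally, $t(\lambda)=0$, so the chain rule gives
$$
\hat x^{(j)}(\lambda)-x^{(j)}(\lambda)=\sum_{m=0}^j(t^m)^{(j)}(\lambda)\,(\widehat X_m-X_m).
$$
The theorem follows. ∎

## Appendix B. Proof of Results in the Convex Situation

The idea for Theorem 2 is that, in high dimension, the run never comes much closer to the solution than $K^{-\theta/2}$. A loss can then be changed inside the unvisited ball without changing the record. Constants in this appendix may also depend on $n$, $d$ and $\varepsilon$.

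### B.1 A ball that the run does not visit

Let $A=\operatorname{diag}(a_1,\dots,a_d)$ have distinct entries in $(\mu,L)$. For $\kappa>0$, take
$$
f_i(z)=\tfrac12(z-u_i)^TA(z-u_i),\qquad u_1=-u_2=\kappa(1,\dots,1,0),\qquad u_i=0\ \ (i\ge3).
$$
Start every machine at $x_i^1=\kappa(0,\dots,0,1)$. The path is

$$
x_i(\nu)=(A+\nu I)^{-1}Au_i.\tag{15}
$$

Choose $\kappa$ so small that Assumption 1(c) holds with $R/2$ in place of $R$. Put $\rho_k=k^{-\theta/2-\varepsilon}$.

**Lemma 5.** *Let $0<\varepsilon<\theta/2$ and $d>1+1/\varepsilon$. There is $c_1\in(0,1)$ such that, with probability at least $1/2$,*
$$
\|x_1^k-x_1(\lambda)\|>c_1\rho_k\qquad\text{for all }k\ge1.
$$

*Proof.* This problem satisfies Assumption 1 with $r=2$, and $Qx(\lambda)=x(\lambda)$. So (12) gives
$$
e=-\mathcal S[\eta\,\lambda x(\lambda)]+O_*(h).
$$
On the range of $Q$, the matrix $H$ acts as $A+\lambda I$ in each block. Put $d'=d-1$ and $A'=\operatorname{diag}(a_1+\lambda,\dots,a_{d'}+\lambda)$. The first $d'$ coordinates of $x_1^k-x_1(\lambda)$ then equal $-S_k+O_*(h)$, where
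$$
S_k=\sum_{i<k}\eta_ib_i,\qquad b_i=h_i\prod_{i<s<k}(I-h_sA')\,v.
$$
Here $v\in\mathbb R^{d'}$ consists of the first $d'$ coordinates of $\lambda x_1(\lambda)$, none of which is zero.

Consider the window $W_k=\{i:k-\lfloor1/h_k\rfloor\le i<k\}$. Since $\theta<1$, we have $h_i/h_k\to1$ uniformly on $W_k$. Convergence of Riemann sums gives
$$
\frac1{h_k}\sum_{i\in W_k}b_ib_i^T\longrightarrow\int_0^1e^{-sA'}vv^Te^{-sA'}\,ds.
$$
The limit is positive definite, because exponentials with distinct rates are linearly independent. Also, $\max_{i\in W_k}\|b_i\|=O(h_k)=o(\rho_k)$.

Esseen's inequality [19, Lemma 7.17] states that every random vector $S$ in $\mathbb R^{d'}$ satisfies
$$
\sup_z\Pr(\|S-z\|\le\rho)\le C_{d'}\,\rho^{d'}\int_{\|\tau\|\le1/\rho}\big|\mathbb Ee^{\mathrm i\langle\tau,S\rangle}\big|\,d\tau.
$$
We have $|\mathbb Ee^{\mathrm is\eta_i}|\le e^{-cs^2}$ for small $|s|$. Keeping only the factors with $i\in W_k$, we get $|\mathbb Ee^{\mathrm i\langle\tau,S_k\rangle}|\le\exp(-ch_k\|\tau\|^2)$ for $\|\tau\|\le1/\rho_k$ and large $k$. Hence
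$$
\Pr(\|S_k\|\le2\rho_k)\le C\big(\rho_k/\sqrt{h_k}\big)^{d'}\le Ck^{-\varepsilon d'}.
$$
This is summable, since $\varepsilon d'>1$. The remainder $O_*(h)$ exceeds $\rho_k$ with probability at most $C_q(h_k/\rho_k)^q$, which is summable for large $q$. By the Borel–Cantelli lemma, almost surely $\|x_1^k-x_1(\lambda)\|>\rho_k$ for all large $k$.

It remains to treat the early iterates. The last coordinate is the same on all machines, and each step multiplies it by $1$ or by $1-h_ka_d/(1-p)\ge1/2$. It never vanishes, whereas the last coordinate of $x_1(\lambda)$ is zero. Thus $\inf_k\|x_1^k-x_1(\lambda)\|/\rho_k>0$ almost surely, and the lemma follows. ∎

### B.2 The lower bound for all estimators

*Proof of Theorem 2.* Let $\rho=c_1\rho_K$. Fix a smooth function $\chi$ on $\mathbb R^d$, supported in the unit ball, with $\chi(y)=y_1^{j+1}/(j+1)!$ near $0$. Define a second problem by replacing $f_1$ with
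$$
\tilde f_1(z)=f_1(z)+\delta\rho^{r+1}\chi\Big(\frac{z-x_1(\lambda)}\rho\Big).
$$
Denote its objective by $\widetilde F_\nu$ and its path by $\tilde x(\nu)$.

Since $\rho\le1$, the derivatives of the added term of orders $1,\dots,r+1$ are bounded by $C\delta$. For a small $\delta>0$, independent of $K$, the new losses satisfy the smoothness and convexity conditions of Assumption 2. The minimizer moves by at most $C\delta/\mu\le R/2$. So both problems satisfy Assumption 2.

Let $\phi(\nu)=\kappa a_1/(a_1+\nu)$, which by (15) is the first coordinate of $x_1(\nu)$. For $\nu$ close to $\lambda$,
$$
G(\nu):=n\|\nabla\widetilde F_\nu(x(\nu))\|=\frac{\delta\rho^{r-j}}{j!}\,|\phi(\nu)-\phi(\lambda)|^j.
$$
Smoothness and strong convexity of $\widetilde F_\nu$ give
$$
\frac{G(\nu)}{L+\nu}\le\|\tilde x(\nu)-x(\nu)\|\le\frac{G(\nu)}\mu.
$$
Both paths are smooth. The upper bound shows that their derivatives of order less than $j$ agree at $\lambda$. The lower bound then gives

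$$
\|\tilde x^{(j)}(\lambda)-x^{(j)}(\lambda)\|\ge\frac{\delta|\phi'(\lambda)|^j}\Lambda\,\rho^{r-j}\ge c\rho^{r-j}.\tag{16}
$$

Run the two problems with the same coins. On the event of Lemma 5, the points $x_1^1,\dots,x_1^K$ lie outside the support of the perturbation. By induction on $k$, the two records coincide, so $\widehat Z$ takes the same value for both problems.

On this event, the two squared errors add up to at least half the square of the left side of (16). The event has probability at least $1/2$. One of the two mean squared errors is therefore at least $c\rho^{2(r-j)}$, which is a constant multiple of $K^{-(r-j)(\theta+2\varepsilon)}$. ∎

### B.3 The lower bound for deterministic weights

*Proof of Theorem 3.* Take $f_i(z)=\frac\mu2(z-u_i)^2$, where $\sum_iu_i=0$ and $\|u\|=R$. Put
$$
b=\mu+\lambda,\qquad b'=(1-p)\lambda-p\mu,\qquad v=\lambda x(\lambda)=\lambda\mu u/b.
$$
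If $e^1$ is a multiple of $u$, then (7) becomes
$$
e^{k+1}=(1-h_kb-h_k\eta_kb')\,e^k-h_k\eta_kv.
$$
Let $\pi_k=\prod_{i<k}(1-h_ib)$ and $\beta=\sum_kw_k\pi_k$. The error of the weighted combination is $E=\sum_kw_ke^k$.

If $|\beta|\ge1/2$, choose $e^1=u$. Then $\mathbb EE=\beta u$, so $\mathbb E\|E\|^2\ge R^2/4$.

If $|\beta|<1/2$, choose $e^1=0$, and put $s^2=\mathbb E\eta_i^2$. Then $\mathbb Ee^k=0$ for all $k$. The recursion gives, for $i<k$,
$$
\mathbb E[\eta_ie^k]=-s^2h_i\prod_{i<l<k}(1-h_lb)\,v.
$$
For $i\ge k$ this expectation is zero. Let $Z=\sum_{i<K}\eta_i$. The sum over $i$ telescopes to $\mathbb E[Ze^k]=-s^2(1-\pi_k)v/b$, and so
$$
\mathbb E[ZE]=-s^2(1-\beta)\,v/b.
$$
Since $\mathbb EZ^2\le Ks^2$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\|E\|^2\ge\frac{s^2\|v\|^2}{4b^2K}.
$$
In both cases the error is at least $c/K$. ∎
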